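# A Riemannian BFGS method with Householder parallelization converges to nonstationary points for an open set of problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether the cautious Riemannian BFGS method of Huang, Absil and Gallivan keeps its convergence properties with the vector transport that makes it cheap on the Stiefel manifold $\mathrm{St}(p,n)$. This transport is the parallelization by a Householder basis, which jumps when a pivot changes sign. For Armijo backtracking from the unit step and every $2\le p<n$, it is proven that the iterates converge to a nonstationary point for a nonempty open set of $C^2$ costs, initial points and initial matrices. The set contains joint diagonalization problems with suitable initial matrices, and polynomial costs with the identity as initial matrix. It is also shown that Q-superlinear convergence can be lost along an invariant curve, and that the limited-memory method can fail when $n=p+1$. A hysteresis rule for the Householder signs restores both the global and the local convergence theorem.

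## 1 Introduction

In the Euclidean setting, the BFGS method may fail on smooth nonconvex costs [Mas04, Dai13]. The cautious update of [LF01] removes this defect by skipping pairs with too little curvature. Huang, Absil and Gallivan [HAG18] carried it to Riemannian manifolds. They proved that $\liminf\|\operatorname{grad}f(x_k)\|=0$ and that convergence to a nondegenerate minimizer is superlinear. Unlike the methods in [RW12, HGA15], theirs does not tie the vector transport to the differentiated retraction. One may therefore use vector transport by parallelization, which is the identity in coordinates. On the Stiefel manifold, the basis needed for this transport is computed from Householder reflections [HAG17].

With the standard choice of signs, this basis is discontinuous. The global theorem of [HAG18] permits discontinuous transports, but it requires the gradient to be Lipschitz with respect to the transport, and this generally fails at a jump. The discontinuity itself is well known for null space bases in constrained optimization. Local remedies are given in [CS84, GMS+85], and no globally continuous choice exists in general [BS86]. To our knowledge, it has not been asked whether the jumps can lead the cautious method to a wrong answer.

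There are reasons to expect that they cannot. The jumps occur on a null set, and BFGS usually tolerates jumps in the gradient [LO13, XW17]. Failures caused by such jumps are known for scaled memoryless BFGS [AO21] and, through a self-similar cycle at a corner of three pieces, for full BFGS [Xie26]. In those examples the cost itself is nonsmooth.

In this paper, we show that a single jump surface traps the cautious method on smooth costs, for every $2\le p<n$. The failure survives all small perturbations of the cost, the initial point and the initial matrix. It occurs for instances of the joint diagonalization problem used in [HAG18] and, on $\mathrm{St}(2,3)$, for linear costs. This does not contradict the theorems of [HAG18]. It shows that their hypothesis on the transport cannot be replaced by a genericity assumption on the data.

Each crossing of the surface nearly reverses the coordinates of the gradient. This halves the predicted decrease, as it does for unit secant steps on $|x|$ (cf. [LO13]). The new ingredient is a feedback, produced by two noncommuting basis fields, that steers the iterates toward points where the reversal is exact.

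The remaining sections are arranged as follows. Section 2 fixes notation and Section 3 states the method. Sections 4 and 5 treat global and local convergence. Section 6 concerns the limited-memory method, Section 7 gives the remedy, and Section 8 concludes.

## 2 Notation

The manifold $\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}:X^TX=I\}$ carries the Euclidean metric and has dimension $d$. The columns of $X$ are $x_1,\dots,x_p$, and $e_1,e_2,\dots$ are canonical basis vectors. We identify $\mathbb R^d$ with the pairs $(\Omega,K)$, where $\Omega\in\mathbb R^{p\times p}$ is skew-symmetric and $K\in\mathbb R^{(n-p)\times p}$, under the Frobenius inner product.

Given signs $\varsigma\in\{\pm1\}^p$, define successively for $j=1,\dots,p$

$$\tilde x_j=U_{j-1}\cdots U_1x_j,\qquad \rho_j=e_j^T\tilde x_j,\qquad U_j=I-\frac{(\tilde x_j+\varsigma_je_j)(\tilde x_j+\varsigma_je_j)^T}{1+\varsigma_j\rho_j}. \tag{1}$$

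The numbers $\rho_j$ are the *pivots*. The *standard signs* are $\varsigma_j=\operatorname{sgn}\rho_j$, with $\operatorname{sgn}0=1$. Put $X_\perp=U_1\cdots U_p[e_{p+1},\dots,e_n]$. Then

$$E(X)(\Omega,K)=X\Omega+X_\perp K$$

is an isometry from $\mathbb R^d$ onto the tangent space at $X$. Its adjoint is $E(X)^*:\mathbb R^{n\times p}\to\mathbb R^d$. The vector transport by parallelization from $X$ to $Y$ is $E(Y)E(X)^*$. Standard signs are used except in Section 7.

## 3 Riemannian BFGS Method with Householder Parallelization

The following assumption is in force throughout.

**Assumption 3.1.** *The retraction $R$ is smooth and $0<c_1<1/2$. The function $\vartheta$ is nondecreasing, positive on $(0,\infty)$, and tends to $0$ at $0$. Backtracking starts from $\alpha=1$ and uses factors in a fixed compact subset of $(0,1)$.*

Algorithm 1 is [HAG18, Algorithm 1] in coordinates, with the Armijo line search, scaling parameter one and tolerance zero. Arithmetic is exact.

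**Algorithm 1** Cautious RBFGS method with Householder parallelization

**Input:** cost $f$; point $X_0$; symmetric positive definite $H_0\in\mathbb R^{d\times d}$. For $k=0,1,\dots$:

1. Set $g_k=E(X_k)^*\operatorname{grad}f(X_k)$, $u_k=H_kg_k$ and $\chi_k=g_k^Tu_k$. Stop if $g_k=0$.
2. Backtrack until $s_k=-\alpha_ku_k$ and $X_{k+1}=R_{X_k}(E(X_k)s_k)$ satisfy $f(X_{k+1})\le f(X_k)-c_1\alpha_k\chi_k$.
3. Set $y_k=g_{k+1}-g_k$. If $y_k^Ts_k<\vartheta(\|g_k\|)\|s_k\|^2$, set $H_{k+1}=H_k$. Otherwise set

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)+\frac{s_ks_k^T}{y_k^Ts_k}. \tag{2}$$

Suppose that $\alpha_k=1$ and the update is made, and put $h_k=g_k+g_{k+1}$. Since $g_{k+1}=\frac12(y_k+h_k)$ and $H_{k+1}y_k=s_k$, we have

$$u_{k+1}=-\tfrac12u_k+\tfrac12H_{k+1}h_k,\qquad \chi_{k+1}=\tfrac14\big(y_k^Ts_k+2s_k^Th_k+h_k^TH_{k+1}h_k\big). \tag{3}$$

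## 4 Global Convergence Analysis

In this section, $2\le p<n$. Section 4.1 describes one jump of the basis and a model cost. Section 4.2 constructs a set of states that the algorithm cannot escape. Section 4.3 proves the main theorem.

### 4.1 Preliminaries

Let

$$\bar a=\tfrac8{17}e_{p-1}+\tfrac{15}{17}e_p,\qquad \bar b=e_{p+1},\qquad \bar q=-\tfrac{15}{17}e_{p-1}+\tfrac8{17}e_p,\qquad \bar X=[e_1,\dots,e_{p-2},\bar a,\bar b].$$

At $\bar X$, the first $p-1$ pivots are positive and $\rho_p=0$. Let $X_\perp^\pm$ and $E_\pm$ correspond to the signs $(1,\dots,1,\pm1)$. Both choices are smooth near $\bar X$, and $\bar X_\perp^+=[-\bar q,e_{p+2},\dots,e_n]$. Put $\nu=\frac58\rho_p$. Near $\bar X$, Algorithm 1 uses $E_+$ where $\nu\ge0$ and $E_-$ where $\nu<0$. A step from one of these sides to the other is a *crossing*. The letters $\sigma,\tau$ denote signs.

Define four elements of $\mathbb R^d$ by

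$$\xi=(0,e_1e_{p-1}^T),\qquad \zeta=(0,-e_1e_p^T),\qquad \omega=(e_{p-1}e_p^T-e_pe_{p-1}^T,\,0),\qquad v=\omega+\zeta .$$

Let $P$ be the orthogonal projector onto $\operatorname{span}(\xi,\zeta,\omega)^\perp$. Lemma 4.1 identifies the jump. It also shows that a step along $-v$ moves toward the surface $\nu=0$ from either side.

**Lemma 4.1.** *Near $\bar X$ we have $E_-(X)=E_+(X)Q(X)$, where $Q(X)$ is an orthogonal involution depending smoothly on $X$. The map $Q=Q(\bar X)$ negates the first row of $K$ and fixes all other coordinates. The numbers $\ell_\sigma=D\nu(\bar X)[E_\sigma v]$ are $\ell_+=1$ and $\ell_-=-1/4$.*

*Proof.* Write $\tilde x_p=\rho_pe_p+z$ with $z\in\operatorname{span}(e_{p+1},\dots,e_n)$. By (1), $U_p$ fixes the vectors of this span that are orthogonal to $z$, and

$$U_pz=\varsigma_p\big(\rho_pz-(1-\rho_p^2)e_p\big). \tag{4}$$

Hence changing $\varsigma_p$ composes $X_\perp$ with the reflection along $z$. At $\bar X$ we have $z=e_{p+1}$. This proves the claims about $Q$.

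Let $\mathcal N$ consist of the points $[e_1,\dots,e_{p-2},a,b]$ near $\bar X$ with $a,b\in\operatorname{span}(e_{p-1},e_p,e_{p+1})$. On $\mathcal N$, the vectors $a$, $b$ and $q=-X_\perp^+e_1$ form an orthonormal basis of this span. The fields $E_+\omega$, $E_+\zeta$, $E_+\xi$ are tangent to $\mathcal N$, and the derivatives along them are

$$\partial_\omega(a,b,q)=(-b,a,0),\qquad \partial_\zeta(a,b,q)=(0,q,-b),\qquad \partial_\xi(a,b,q)=(-q,0,a). \tag{5}$$

On $\mathcal N$, the derivative along $E_\sigma v$ is $\partial_\omega+\sigma\partial_\zeta$, and $\rho_p=b_p-b_{p-1}a_p/(1+a_{p-1})$. At $\bar X$ this gives

$$\partial_\omega\nu=\tfrac38,\qquad \partial_\zeta\nu=\tfrac58,\qquad \partial_\xi\nu=0, \tag{6}$$

and the values of $\ell_\pm$ follow. □

For a large parameter $L$, put $\eta=L^{-1/4}$ and $\delta=L^{-2/3}$. The model cost is

$$f_L(X)=-\tfrac23(\bar a+\bar q)^Tx_{p-1}+\eta\,\bar b^Tx_p+\tfrac L2\|PE_+(\bar X)^*(X-\bar X)\|^2 .$$

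For any cost, write $G_\sigma=E_\sigma^*\operatorname{grad}f$ and $M=\frac12(G_++G_-)$. For the cost $f_L$, define matrices $J_{\sigma\tau}$ by $J_{\sigma\tau}u=DG_\tau(\bar X)[E_\sigma u]$. In the rest of Section 4, constants in $O(\cdot)$ depend only on $n$ and $p$.

**Lemma 4.2.** *For the cost $f_L$, we have $G_\sigma(\bar X)=\frac23\sigma\xi$ and*

$$J_{\sigma\sigma}=LP+O(1),\qquad J_{\sigma,-\sigma}=LQP+O(1),\qquad v^TJ_{\sigma\tau}v=\tfrac23(1+\sigma)-\eta(1+\sigma\tau). \tag{7}$$

*Proof.* The quadratic term is stationary at $\bar X$, and $Q$ commutes with $P$. This term therefore contributes exactly $LP$ to $J_{\sigma\sigma}$ and $LQP$ to $J_{\sigma,-\sigma}$. Both matrices annihilate $v$.

The linear part $l$ of $f_L$ has bounded coefficients, so it contributes $O(1)$. By (5), on $\mathcal N$,

$$\partial_\xi l=\tfrac23(\bar a+\bar q)^Tq,\qquad \partial_\omega l=\tfrac23(\bar a+\bar q)^Tb+\eta\,\bar b^Ta,\qquad \partial_\zeta l=\eta\,\bar b^Tq .$$

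At $\bar X$ these equal $\frac23,0,0$. Directions in the range of $P$ move $x_{p-1}$ and $x_p$ orthogonally to $\bar a,\bar b,\bar q$. This gives $G_\sigma(\bar X)$. Differentiating once more at $\bar X$,

$$\partial_\omega\partial_\omega l=\tfrac23-\eta,\qquad \partial_\zeta\partial_\omega l=\tfrac23,\qquad \partial_\omega\partial_\zeta l=0,\qquad \partial_\zeta\partial_\zeta l=-\eta .$$

Finally, $v^TJ_{\sigma\tau}v=(\partial_\omega+\sigma\partial_\zeta)(\partial_\omega+\tau\partial_\zeta)l$. □

Thus a step along $v$ changes $v^TM$ when taken with $E_+$, and hardly changes it when taken with $E_-$. This is the feedback mentioned in the introduction.

### 4.2 An Invariant Set of States

Let

$$\bar H=vv^T+L^{-1}(I-\xi\xi^T).$$

For an iterate near $\bar X$, decompose $u_k=t_kv+r_k+w_k$, where $w_k=Pu_k$ and $r_k\perp v$. Put

$$\nu_k=\nu(X_k),\qquad \mu_k=v^TM(X_k),\qquad \psi_k=L^{-1}PM(X_k).$$

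**Definition 4.1.** *The state $(X_k,H_k)$ is $\epsilon$-admissible for $f$ if $t_k>0$,*

$$2.3\,t_k<\mu_k<2.45\,t_k,\qquad 0\le\nu_k<0.75\,t_k,\qquad \max(\|r_k\|,\|w_k\|,\|\psi_k\|)<\delta t_k, \tag{8}$$

$$\max\big(\|X_k-\bar X\|,\ \|H_k-\bar H\|,\ t_k,\ t_k^2/\chi_k\big)<\epsilon. \tag{9}$$

Lemma 4.3 is the main step. Over each pair of crossings, $\chi_k$ is divided by about four while $t_k$ is divided by more than two. Hence $t_k^2/\chi_k$, which bounds the change in $H_k$, decreases geometrically.

**Lemma 4.3.** *Let $L$ be sufficiently large, depending only on $n$ and $p$. Let $f_*\in C^2$ have the same gradient and Hessian at $\bar X$ as $f_L$. Then there is $\epsilon>0$ with the following property. If $\|f-f_*\|_{C^2}<\epsilon$ and $(X_k,H_k)$ is $\epsilon$-admissible for $f$, then $\alpha_j=1$ for all $j\ge k$, and the iterates converge to a point where $\|\operatorname{grad}f\|>1/2$.*

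*Proof.* Write $t=t_k$ and $\chi=\chi_k$. Constants in $O_L(\cdot)$ may also depend on $L$, $f_*$ and $R$. The symbol $o(\cdot)$ refers to $\epsilon\to0$ with these fixed. We choose $\epsilon$ after $L$, so every $o(t)$ term can be absorbed into $O(t/L)$.

*Step 1: one iteration.* Let $X_j$ lie on side $\sigma$, and suppose that

$$X_j=\bar X+o(1),\quad H_j=\bar H+o(1),\quad t_j,\mu_j=O(t),\quad r_j,w_j,\psi_j=O(\delta t),\quad \chi_j\ge\chi/3. \tag{10}$$

The unit step changes $f$ by $-\chi_j+O_L(t^2)=-(1+o(1))\chi_j$, so it is accepted. Integrating along the retraction curve gives

$$G_\tau(X_{j+1})-G_\tau(X_j)=-J_{\sigma\tau}u_j+o(t). \tag{11}$$

Lemma 4.1, (7) and (11) yield

$$\begin{aligned}
\nu_{j+1}&=\nu_j-\ell_\sigma t_j+O(\eta t),\\
\mu_{j+1}&=\mu_j-\tfrac23(1+\sigma)t_j+O(\eta t),\\
\psi_{j+1}&=\psi_j-\tfrac12(I+Q)w_j+O(t/L).
\end{aligned} \tag{12}$$

From (7) we also have

$$\bar HJ_{\sigma\sigma}u_j=\big(\tfrac23(1+\sigma)t_j+O(\eta t)\big)v+w_j+O(t/L). \tag{13}$$

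Write $M=M(X_{j+1})$. Since $G_-=Q(X)G_+$, we have $Q(X_{j+1})M=M$, and hence $(I-Q)M=o(\|M\|)$. In particular, $\xi^TM$ and $\zeta^TM$ are $o(\|M\|)$. Moreover $\omega^TM=\mu_{j+1}-\zeta^TM$ and $PM=L\psi_{j+1}$. It follows that

$$M=O_L(t),\qquad (I-Q)M=o(t),\qquad \bar HM=\mu_{j+1}v+\psi_{j+1}+O(t/L). \tag{14}$$

Suppose first that $\sigma=-1$, that $t_j\ge t$, and that the step is not a crossing. By (7) and (11),

$$y_j^Ts_j=u_j^TJ_{--}u_j+o(t^2)=-2\eta t_j^2+O(\delta t^2)+O(L\delta^2t^2).$$

This is negative for large $L$, because $L\delta^2=L^{-1/3}$ and $\eta=L^{-1/4}$. The update is skipped. Therefore $u_{j+1}=u_j+H_jy_j$ and $\chi_{j+1}=\chi_j+2u_j^Ty_j+y_j^TH_jy_j$. By (13),

$$t_{j+1}=t_j+O(\eta t),\quad r_{j+1}=r_j+O(t/L),\quad w_{j+1}=O(t/L),\quad \chi_{j+1}=\chi_j+O_L(t^2). \tag{15}$$

Suppose next that the step is a crossing. By (11) and (14),

$$h_j=g_j+g_{j+1}=2M+J_{\sigma\sigma}u_j+o(t)=O_L(t).$$

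Since $y_j=h_j-2g_j$, we obtain

$$y_j^Ts_j=2\chi_j+O_L(t^2),\qquad H_jy_j=O_L(t),\qquad y_j^TH_jy_j=4\chi_j+O_L(t^2).$$

We have $\|g_j\|\le1$ and $\chi_j/t^2\ge1/(3\epsilon)$, so the update is made. Expanding (2) and dropping indices on the right,

$$H_{j+1}-H_j=-\frac{s(Hy)^T+(Hy)s^T}{y^Ts}+\Big(1+\frac{y^THy}{y^Ts}\Big)\frac{ss^T}{y^Ts}=O_L(t^2/\chi). \tag{16}$$

Thus $H_{j+1}=\bar H+o(1)$. Now (3), (13) and (14) give

$$\begin{aligned}
t_{j+1}&=\mu_{j+1}-\tfrac12t_j+\tfrac13(1+\sigma)t_j+O(\eta t), & r_{j+1}&=-\tfrac12r_j+O(t/L),\\
w_{j+1}&=\psi_{j+1}+O(t/L), & \chi_{j+1}&=\tfrac12\chi_j+O_L(t^2).
\end{aligned} \tag{17}$$

*Step 2: one cycle.* We apply Step 1 at most five times. Each time, (10) follows from the preceding estimates. Put $\theta=\mu_k/t\in(2.3,2.45)$.

By (8) and (12), $\nu_{k+1}=\nu_k-t+O(\eta t)<0$. So step $k$ is a crossing, and

$$\mu_{k+1}=(\theta-\tfrac43)t+O(\eta t),\qquad t_{k+1}=(\theta-\tfrac76)t+O(\eta t),\qquad w_{k+1}=\psi_{k+1}+O(t/L).$$

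While the iterates stay on the negative side, $\mu_j$ and $t_j$ change by $O(\eta t)$. In particular $t_j\ge t$. Each step from that side increases $\nu$ by

$$\tfrac14(\theta-\tfrac76)t+O(\eta t)>0.28\,t .$$

Hence the first index $k'>k$ with $\nu_{k'}\ge0$ satisfies $k+2\le k'\le k+5$. By (12) and (17), up to errors $O(\eta)$,

$$\frac{t_{k'}}t=\frac\theta2-\frac34\in(0.4,\,0.475),\qquad \frac{\mu_{k'}}{t_{k'}}=2+\frac1{3(\theta-3/2)}\in(2.35,\,2.42),$$

$$\frac{\nu_{k'}}{t_{k'}}\le\frac{\theta-7/6}{2(\theta-3/2)}<0.71 .$$

It remains to bound $r$, $w$ and $\psi$. By (12) and (14),

$$\psi_{k+2}=\tfrac12(I-Q)\psi_{k+1}+O(t/L)=O(t/L).$$

Then (12), (15) and (17) give $w_j,\psi_j=O(t/L)$ for $k+2\le j\le k'$. The cycle contains exactly two crossings, so $\|r_{k'}\|\le\delta t/4+O(t/L)$ and $\chi_{k'}=(\frac14+o(1))\chi$. Since $1/(L\delta)\to0$ as $L\to\infty$, conditions (8) hold at $k'$ for large $L$ and small $\epsilon$. Moreover,

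$$t_{k'}\le0.48\,t,\qquad t_{k'}^2/\chi_{k'}\le0.95\,t^2/\chi. \tag{18}$$

*Step 3: induction.* Fix $\epsilon_1$ for which Step 2 is valid. In one cycle, $X$ moves by $O(t)$ and, by (16), $H$ changes by $O_L(t^2/\chi)$. By (18), the sums of these changes over successive cycles are $O_L(\epsilon)$. If $\epsilon$ is sufficiently small compared with $\epsilon_1$, every cycle therefore starts from an $\epsilon_1$-admissible state. The iterates converge to a point within $O(\epsilon)$ of $\bar X$, where the gradient has norm $\frac23+o(1)$. □

Lemma 4.4 shows that admissible states exist, and that one update of a multiple of the identity produces one.

**Lemma 4.4.** *Let $L$ be large, let $f_*$ be as in Lemma 4.3, and let $\epsilon>0$. For $\beta>0$, put*

$$t_*=3L^{3/2}\beta,\qquad Y=R_{\bar X}\big(t_*(1.8\,E_+v+6\,E_-v)\big),\qquad s=\beta(\xi-\sqrt L\,v),\qquad y=G_+(Y)+Ls,$$

*where $G_+$ belongs to $f_*$. Let $H$ be the update (2) of $L^{-1}I$ with the pair $(s,y)$. For all small $\beta$, the matrix $H$ is positive definite, $\nu(Y)>0$, and $(Y,H)$ is $\epsilon$-admissible for $f_*$.*

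*Proof.* As $\beta\to0$, we have $y\to\frac23\xi$ and $y^Ts=\frac23\beta+o(\beta)>0$. Hence $H$ is positive definite and

$$H\to L^{-1}\big(I-\xi\xi^T+\sqrt L\,v\xi^T\big)\big(I-\xi\xi^T+\sqrt L\,\xi v^T\big)=\bar H .$$

Using $Hy=s$ and $\|v\|^2=3$,

$$u=HG_+(Y)=s-LHs=t_*v+\beta\xi+o(\beta),\qquad \chi=\tfrac23\beta+o(\beta).$$

Lemmas 4.1 and 4.2 give $\nu(Y)=0.3\,t_*+o(\beta)$, $\mu=(2.4+O(\eta))t_*$ and $\psi=O(t_*/L)$. Thus (8) and (9) hold. □

### 4.3 Convergence to Nonstationary Points

**Definition 4.2.** *A triple $(f,X_0,H_0)$ fails stably if Algorithm 1 converges to a nonstationary point for every triple in some neighborhood of it. Costs are given the topology of $C^2(\mathrm{St}(p,n))$.*

The main result is stated in Theorem 4.1.

**Theorem 4.1.** *Let $2\le p<n$ and let Assumption 3.1 hold. There is a stably failing triple of each of the following kinds.*

1. *The cost is a polynomial of degree at most two. If $(p,n)=(2,3)$, it is linear.*
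2. *The cost is a joint diagonalization cost $-\sum_{i=1}^N\|\operatorname{diag}(X^TC_iX)\|_2^2$ with symmetric $C_i$, for any prescribed $N\ge n(n+1)/2$.*
3. *The cost is a polynomial and $H_0=I$.*

*Proof.* When $\nu>0$, conditions (8) and (9) are open in $(f,X,H)$. By Lemmas 4.3 and 4.4, the triple $(f_*,Y,H)$ therefore fails stably for small $\beta$. Taking $f_*=f_L$ proves part 1, since $P=0$ when $(p,n)=(2,3)$.

For part 2, we need a joint diagonalization cost with the gradient and Hessian of $f_L$ at $\bar X$. Express vectors of $\mathbb R^n$ in the orthonormal basis $[\bar X,\bar X_\perp^+]$. On the manifold near $\bar X$,

- $X_{jj}=1-\frac12\sum_{i\ne j}X_{ij}^2$ up to terms of order three;
- $X_{ij}=-X_{ji}$ up to terms of order two, for distinct $i,j\le p$.

Hence there are coefficients $c_{ij}$ such that, up to a constant and terms of order three,

$$f_L(X)=\tfrac23X_{p+1,p-1}+\sum_{j\le p,\ i>j}c_{ij}X_{ij}^2 .$$

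Let $c_{ij}'=c_{ij}/2$ if $i\le p$, and $c_{ij}'=c_{ij}$ otherwise. Define the quartic form

$$\Phi(z)=\tfrac23z_{p-1}^3z_{p+1}+\sum_{j\le p,\ i>j}c_{ij}'z_i^2z_j^2 .$$

Then $\sum_j\Phi(x_j)$ has the same expansion as $f_L$.

The form $\Phi(z)$ can be written as a quadratic form in $zz^T$, and $\|z\|^4=\|zz^T\|_F^2$. For large $\kappa$, the function $\kappa\|z\|^4-\Phi(z)$ is thus a positive definite quadratic form on symmetric matrices, evaluated at $zz^T$. It therefore equals $\sum_{i=1}^{n(n+1)/2}(z^TC_iz)^2$ for suitable symmetric $C_i$. Set the remaining $C_i$ to zero. The resulting joint diagonalization cost is $\sum_j\Phi(x_j)-p\kappa$, and we take it as $f_*$.

For part 3, observe that the run for $f/L$ from $I$ is the run for $f$ from $L^{-1}I$ with threshold function $L\vartheta(\cdot/L)$. Since $L$ does not depend on $\vartheta$, it suffices to treat $H_0=L^{-1}I$.

Take $f_*=f_L$ and $s,Y,H$ as in Lemma 4.4, with $\beta$ small. Let $X_1=Y,X_2,X_3,\dots$ be the run for $f_L$ from $(Y,H)$. By the implicit function theorem, there is $X_0$ with $R_{X_0}(E_+(X_0)s)=Y$ and $X_0=Y-E_+(\bar X)s+o(\beta)$. Since $\|s\|=O(t_*/L)$, we have $\nu(X_0)>0$. The proofs of Lemmas 4.3 and 4.4 give $\nu(X_2)<0$ and

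$$f_L(X_0)=f_L(Y)-\tfrac23\beta+o(\beta),\qquad f_L(X_3)=f_L(Y)-\beta+o(\beta).$$

Hence some closed ball $\mathcal B$ around $X_0$ excludes $X_1$ and $X_2$ and satisfies $\min_{\mathcal B}f_L>f_L(X_3)$.

Choose a smooth $\phi$ supported in $\mathcal B$ such that $f=f_L+\phi$ has $G_+(X_0)=-Ls$ and $f(X_0)=f(Y)+1$. From $(X_0,L^{-1}I)$, the unit step is $s$, and it is accepted. The gradient difference is the vector $y$ of Lemma 4.4. It passes the cautious test, because $y^Ts/\|s\|^2\to\infty$ as $\beta\to0$. So the next state is $(Y,H)$.

Now let $(\tilde f,\tilde X_0,\tilde H_0)$ be close to $(f,X_0,L^{-1}I)$. Its first iteration ends near $(Y,H)$. From that state, Lemma 4.3 applies to the cost $\tilde f-\phi$. The first three points of that run are near $X_1,X_2,X_3$, and the later ones have smaller cost. The run therefore avoids $\mathcal B$. All its unit trial steps are accepted, so it is also the run for $\tilde f$. Thus $(f,X_0,L^{-1}I)$ fails stably. Polynomials are dense in $C^2(\mathrm{St}(p,n))$, which completes the proof. □

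## 5 Local Convergence Analysis

A minimizer may itself lie on a jump surface, as happens for diagonal eigenvalue problems. Let $1\le p<n$ and consider the Brockett cost

$$f(X)=\tfrac12\operatorname{tr}(X^TCXW),\qquad W=\operatorname{diag}(p,\dots,1),\qquad C=\operatorname{diag}(1-p,\dots,-1,\ 1,\ 0,\ 2,\dots,n-p).$$

Put $X(t)=[e_1,\dots,e_{p-1},\ \sin t\,e_p+\cos t\,e_{p+1}]$. The weights are positive and distinct and the eigenvalues are distinct, so $X(0)$ is a nondegenerate global minimizer.

**Theorem 5.1.** *Apply Algorithm 1 to this cost with the QR retraction, $X_0=X(t_0)$, $0<|t_0|<\pi/2$, and $H_0=\lambda_0I$. Then either $X(0)$ is reached exactly after finitely many steps, or the iterates converge to $X(0)$ but not Q-superlinearly. For a fixed backtracking factor, the second alternative holds for almost every $(t_0,\lambda_0)$.*

*Proof.* On the curve, $f=\frac12\sin^2t$ up to a constant, and the gradient is tangent to the curve. By (4), $E(X(t))(0,e_1e_p^T)=-\operatorname{sgn}(t)X'(t)$. So the run stays on the curve, and $g_k,s_k,y_k$ are multiples of one coordinate vector. We treat them as scalars and write $\lambda_k$ for the corresponding eigenvalue of $H_k$.

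Let $X_k=X(t_k)$, $z_k=|t_k|$ and $\gamma(z)=\sin z\cos z$. Then

$$s_k=\alpha_k\lambda_k\gamma(z_k),\qquad \Delta_k=\arctan s_k,\qquad z_{k+1}=|z_k-\Delta_k|<z_k,$$

$$y_k=\gamma(z_k)-\gamma(z_{k+1})=\cos(z_k+z_{k+1})\sin(z_k-z_{k+1}).$$

Whenever the update is made,

$$\lambda_{k+1}=\frac{s_k}{y_k}\ge\frac{\Delta_k}{(z_k-z_{k+1})\cos z_k}\ge1. \tag{19}$$

Thus $\lambda_k\ge\min(\lambda_0,1)$. If $z_k$ stayed away from zero, backtracking would give a fixed decrease at every step. Hence $z_k\to0$ on an infinite run.

Suppose that $q_k=z_{k+1}/z_k\to0$. Then $s_k\sim y_k\sim z_k$. So eventually every update is made, $\lambda_k\to1$, and $\alpha_k=1$ because $c_1<1/2$. Therefore $\Delta_{k+1}=\lambda_{k+1}z_{k+1}(1+O(z_{k+1}^2))$. Since $z_{k+1}=o(z_k)$ and $1/\cos z_k\ge1+z_k^2/2$, inequality (19) gives

$$\frac{\Delta_{k+1}}{z_{k+1}}>\frac{\Delta_k}{z_k-z_{k+1}}\ge1$$

for large $k$. So eventually every step overshoots, that is, $\Delta_k=z_k+z_{k+1}$. The same inequality then reads $1+q_{k+1}>(1+q_k)/(1-q_k)$. Hence $q_{k+1}>2q_k$, a contradiction.

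For a fixed backtracking factor, each step is one of countably many analytic maps $(z,\lambda)\mapsto(z_+,\lambda_+)$. Their Jacobian determinants do not vanish identically. For a skipped update, $\lambda_+=\lambda$ and $z_+$ is nonconstant in $z$. For an update, $(z,\lambda)\mapsto(z,z_+)$ is a local diffeomorphism, and $\lambda_+=\tan(z\mp z_+)/(\gamma(z)-\gamma(z_+))$ is nonconstant in $z$. Preimages of null sets under these maps are therefore null. The states that terminate in one step form a null set, and the last claim follows. □

## 6 Limited-memory Riemannian BFGS Method

The limited-memory method [HAG18, Algorithm 2] starts from $H_0=I$ and uses the test in Step 3 to accept pairs. It forms $H_k$ by applying (2), with the last $m$ accepted pairs, to $(y^Ts/\|y\|^2)I$, where $(s,y)$ is the latest accepted pair. Identity (3) remains valid. Theorem 6.1 is weaker than Theorem 4.1, since it requires $n=p+1$ and does not perturb the cost.

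**Theorem 6.1.** *Let $n=p+1\ge3$ and $m\ge1$. There are a smooth cost and a nonempty open set of initial points from which the limited-memory method converges to a nonstationary point.*

*Proof.* We use the notation of Section 4.1, and constants may now depend on $m$. Let $f_0(X)=-\|X^T(\frac12\bar a+\bar q)\|^2$ and $v_0=\xi+\omega$. The cost is invariant under right multiplication by orthogonal matrices, and $X_\perp^-=-X_\perp^+$. Hence $G_-=-G_+$ near $\bar X$. Define $J_{\sigma\sigma}$ for $f_0$ as before. Then (5) and (6) give

$$G_\sigma(\bar X)=\sigma\xi,\qquad v_0^TJ_{\sigma\sigma}v_0=-\tfrac32,\qquad D\nu(\bar X)[E_\sigma v_0]=\tfrac38 .$$

Let $\sigma_k$ be the side of $X_k$, and now put $t_k=\|u_k\|/\|v_0\|$. Suppose that $t_k$, $\|X_k-\bar X\|$ and $\|\sigma_ku_k/t_k-v_0\|$ are below a small fixed constant. Then:

- The unit step is accepted, and it decreases $\sigma_k\nu$ by an amount between $0.37\,t_k$ and $0.38\,t_k$.
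- If it is not a crossing, then $y_k^Ts_k<0$. The pair is skipped, and $u_{k+1}=u_k+O(\|H_k\|t_k)$.
- If it is a crossing, then $y_k$ is close to $-2\sigma_k\xi$ and $y_k^Ts_k\ge t_k$. The pair is accepted, and (3) gives $u_{k+1}=-\frac12u_k+O(\|H_{k+1}\|t_k)$.

We next arrange the first step. For small $\beta>0$, let $s_0=\beta v_0$, and choose $X_1=\bar X+O(\beta)$ with $\nu(X_1)=\beta/8$. Solve $R_{X_0}(E_-(X_0)s_0)=X_1$ for $X_0$ near $\bar X$. Then $\nu(X_0)<0$ and $f_0(X_0)=f_0(X_1)+\beta+o(\beta)$.

Modify the cost inside a ball around $X_0$ on which $f_0>f_0(X_1)+\beta/2$, so that $g_0=-s_0$ and the value at $X_0$ is unchanged. The first step and its pair are accepted, and $y_0=\xi+O(\beta)$. Thus $\|H_1\|=O(\beta)$ and $u_1=s_0-H_1s_0=\beta v_0+O(\beta^2)$.

We now argue by induction. Every stored pair satisfies $\|y\|\ge\frac12$, $\|s\|\|y\|=O(y^Ts)$ and $\|s\|=O(3^mt_k)$. By (2), $\|H_k\|$ and $\|H_{k+1}\|$ are $O(t_k)$. Up to a relative error $O(t_k)$, the vector $\sigma_ku_k$ is therefore halved at a crossing and unchanged otherwise.

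A crossing overshoots the surface by at most $0.38\,t_k$, so the next crossing occurs within three steps. Hence $\sum t_k=O(\beta)$. This sum bounds both the distance traveled and the total change in $\sigma_ku_k/t_k$, which closes the induction. By descent, the modified ball is never revisited. The limit has gradient norm close to one. All these estimates persist under small perturbations of $X_0$. □

## 7 Riemannian BFGS Method with Hysteresis in the Signs

Holding the signs fixed to obtain local continuity goes back to [CS84]. A related device, recentering a chart when it deteriorates, is used in [KY23, THYL26]. We combine fixed signs with the cautious update.

Let $\mathcal U_\varsigma$ be the set of $X$ for which (1), run with signs $\varsigma$, gives $\varsigma_j\rho_j\ge-1/2$ for all $j$. This set is compact, and the basis with signs $\varsigma$ is smooth on a neighborhood of it.

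**Algorithm 2** Cautious RBFGS method with hysteresis

Start with the standard signs $\varsigma$ of $X_0$, and run Algorithm 1 or its limited-memory version with the following change.

1. If $X_{k+1}\in\mathcal U_\varsigma$, keep $\varsigma$ and perform Step 3.
2. Otherwise, replace $\varsigma$ by the standard signs of $X_{k+1}$ and set $H_{k+1}=H_k$.

The transport is still the identity in coordinates, and no stored information is discarded. Theorem 7.1 follows from the analyses in [BN89, HAG18].

**Theorem 7.1.** *Let $f\in C^2$. Every infinite run of Algorithm 2, with full or limited memory, satisfies $\liminf\|g_k\|=0$. If in addition $f$ is smooth, $X_k$ converges to a nondegenerate minimizer and $s_k\to0$, then the signs change finitely often and the full-memory method converges Q-superlinearly.*

*Proof.* Both endpoints of an accepted pair lie in one set $\mathcal U_\varsigma$, on which the coordinate gradient is Lipschitz. Since the manifold is compact, accepted pairs satisfy $\|y_k\|\le C\|s_k\|$.

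Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Accepted pairs then satisfy

$$y_k^Ts_k\ge\vartheta(\varepsilon)\|s_k\|^2,\qquad \|y_k\|^2\le\frac{C^2}{\vartheta(\varepsilon)}\,y_k^Ts_k .$$

For an infinite sequence of BFGS updates with such bounds, [BN89, Theorem 2.1] gives $\kappa>0$ and infinitely many $k$ with

$$s_k^TH_k^{-1}s_k\ge\kappa\|s_k\|^2,\qquad \|H_k^{-1}s_k\|\le\|s_k\|/\kappa .$$

The same holds with finitely many updates or with limited memory, since $H_k$ and $H_k^{-1}$ are then bounded. At these iterations $\|u_k\|$ is bounded above and $\chi_k$ is bounded away from zero. Backtracking therefore gives a fixed decrease infinitely often, a contradiction.

The compact set on which $\varsigma_j\rho_j\ge0$ for all $j$ has positive distance from the complement of $\mathcal U_\varsigma$. Hence a convergent run changes signs finitely often. Its tail is a cautious RBFGS run whose isometric transport is smooth near the limit. For such a run, with smooth $f$ and $R$, a nondegenerate minimizer as limit, $s_k\to0$ and unit trial steps, superlinear convergence is given by [HAG18, Theorem 5.1, Corollary 5.2 and the discussion following it]. □

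## 8 Conclusion

In this paper, it is proven that the sign changes of the Householder basis can make the cautious Riemannian BFGS method with Armijo backtracking converge to a nonstationary point. This happens on every $\mathrm{St}(p,n)$ with $2\le p<n$, for an open set of costs and initial data. The same jumps can destroy Q-superlinear convergence, and hysteresis in the signs removes both defects.

The open sets constructed here are small, and no claim is made about how often they are met in practice. Theorem 4.1 does not provide a joint diagonalization cost together with $H_0=I$. Global convergence of Algorithm 1 on the sphere, where the construction of Section 4 is unavailable, is not decided here.
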